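# Set Unification without Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unification of nested sets with any number of set variables is captured by general $ACI1$ unification. Dovier, Pontelli and Rossi gave a sound, complete and terminating algorithm for it, and estimated its number of answers on a problem of size $n$ as $O(2^{n^3})$. We strengthen this result, comparing unifiers as usual on the variables of the problem. A system with $v$ variables and $k$ distinct subterms headed by free symbols has a minimal complete set of at most $2^{vk}$ unifiers, and this value is attained for all $v$ and $k$. We give an algorithm that lists exactly a minimal complete set, each unifier once and in a compact form, in time $2^{vk}n^{O(1)}$ and polynomial space. This time is worst-case optimal up to the polynomial factor. Writing the unifiers as triangular substitutions costs a further factor of at most $2^v$.

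When every union contains at most one variable, the worst-case number of unifiers is $2^{\Theta(n\log n)}$, and they can be listed in time $2^{O(n\log n)}$. We also show that deciding whether a unifier given in compact form is maximally general is coNP-complete.

**Keywords:** Unification Theory, $ACI1$ Unification, Minimal Complete Sets of Unifiers.

## 1 Introduction

A finite set can be written as a term built from the empty set $\emptyset$, the union operator $\cup$ and a singleton constructor. Union is associative, commutative and idempotent, and has $\emptyset$ as its unit. These four identities form the theory $ACI1$. The singleton constructor and the symbols that build individuals are free. Solving equations between such terms is therefore a case of *general $ACI1$ unification*.

An equation between sets seldom has a single most general unifier. Its solutions are described by a complete set of unifiers, and a logic programming system or theorem prover opens one branch for each member of that set. A member that repeats another, or is an instance of another, only causes wasted work. This raises two questions. How large can a complete set without such members be, and how fast can it be computed?

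### 1.1 Unification Algorithms

For one equation whose only free symbols are constants, Baader and Büttner (1988) compute a minimal complete set by means of Boolean matrices. Kapur and Narendran (1992a) reduce solvability of systems with constants to Horn satisfiability, and show that solvability with arbitrary free symbols is NP-complete. Complete sets for the general problem can be obtained from the combination method of Baader and Schulz (1996), which guesses identifications and an ordering of variables.

Dovier, Pontelli and Rossi (2006) give a direct, goal-driven algorithm for the general problem. Their main result is that it is sound, complete and terminating. They also give the rough bound $O(2^{n^3})$ on its number of answers. Neither their algorithm nor the combination method is guaranteed to return a minimal set.

Minimality has been studied mostly for the list-like representation of sets, which allows one set variable per set term. The algorithms of Arenas-Sánchez and Dovier (1997) and Stolzenburg (1999) avoid redundant answers on particular families of problems.

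### 1.2 Main Result

Call *aliens* the distinct subterms of a system that are headed by a free symbol, constants included. Our algorithm represents a unifier by a *trace*, which consists of a partition of the aliens and a Boolean matrix.

**Theorem 1.** *Let $\mathcal E$ be a general $ACI1$ unification problem of size $n$, with $v$ variables and $k$ aliens. Let unifiers be compared on the variables of $\mathcal E$.*

1. *The algorithm `minimal_aci` lists, without repetition, the traces of a minimal complete set of unifiers of $\mathcal E$.*
2. *This set has at most $2^{vk}\le 2^{n^2/4}$ members. For all $v$ and $k$, there is an equation with $v$ variables and $k$ aliens, all constants, for which it has exactly $2^{vk}$ members.*
3. *The algorithm runs in time $2^{vk}n^{O(1)}$ and working space $n^{O(1)}$. The unifiers can be printed as triangular substitutions in total time $2^{v(k+1)}n^{O(1)}$ and the same space.*

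So, for given $v$ and $k$, nesting and free function symbols leave the worst case exactly where constants put it.

A bound of the order $2^{O(n^2)}$ is to be expected from the combination method, and we do not claim that order as new. The contribution is the exact maximum, together with an algorithm that removes all redundancy within the same bound. Filtering $2^{vk}$ candidates by pairwise instance tests would square their number.

### 1.3 Overall Structure of the Paper

Section 2 fixes the language. Section 3 introduces traces and characterizes the redundant ones. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 treats the size of unifiers, unions with one variable, and the hardness of testing minimality. Sections 7 and 8 contain related work and conclusions. All lemmas are proved in Appendix A.

## 2 General $ACI1$ Unification

### 2.1 Language and Semantics

The signature consists of $\emptyset$, $\cup$ and free symbols of arbitrary arities. Modulo $ACI1$, every term has a unique *normal form*. This is a finite set of *atoms*, called its *summands*. An atom is a variable or an expression $f(t_1,\dots,t_r)$, where $f$ is free and the $t_i$ are normal forms.

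We identify terms with their normal forms, and an atom with the term having that atom as its only summand. We write $e\in t$ when $e$ is a summand of $t$. A substitution acts summand by summand, and it maps a non-variable atom to a single atom with the same head.

The *height* $h$ of a variable is $0$, and $h(f(t_1,\dots,t_r))=1+\max_i h(t_i)$. The height of a term is the largest height of its summands. An empty maximum is $0$.

Fix a finite system of equations $\mathcal E$ with $n$ occurrences of symbols, and put its terms in normal form. Let $V$ be its set of variables. Let $A$ be its set of aliens, that is, of non-variable atoms occurring at any depth. We write
$$v=|V|,\qquad k=|A|,\qquad G=V\cup A,$$
and we let $m$ be the number of non-ground aliens. Note that $v+k\le n$. The sides of the equations and the arguments of the aliens are the *unions* of $\mathcal E$. Each of them is a subset of $G$.

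We write $\sigma\le\tau$ if there is a substitution $\lambda$ with $X\sigma\lambda=X\tau$ for all $X\in V$. A set of unifiers is *complete* if every unifier is an instance of one of its members. It is *minimal* if distinct members are incomparable. A unifier is *maximally general* if no unifier is strictly more general. All minimal complete sets of a problem have the same cardinality and consist of maximally general unifiers.

### 2.2 Which Kind of Set Unification

As in Dovier et al. (2006, Section 8), singletons are built with a free unary symbol, written here as $\mathsf s$. The set with elements $t_1,\dots,t_r$ is represented by
$$\langle t_1,\dots,t_r\rangle=\mathsf s(t_1)\cup\dots\cup\mathsf s(t_r).$$
Braces are reserved for sets of the metalanguage. There is no limit on nesting, on the number of set variables, or on the number of equations.

## 3 Traces of Unifiers

### 3.1 Profiles

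The *profile* of an atom $e$ under a substitution $\sigma$ is
$$\pi_\sigma(e)=\{g\in G: e\in g\sigma\}.$$
For $s\subseteq G$, we have $e\in s\sigma$ exactly when $\pi_\sigma(e)$ meets $s$. A set $P\subseteq G$ *respects* an equation $s=t$ between unions if it meets both sides or neither. Thus $s\sigma=t\sigma$ if and only if every profile under $\sigma$ respects $s=t$.

By a *partition* we always mean a partition $\Pi$ of $A$ in which aliens of the same block have the same head. The system $\mathcal E_\Pi$ extends $\mathcal E$ with the equations $s_i=t_i$, for all aliens $f(s_1,\dots,s_r)$ and $f(t_1,\dots,t_r)$ in a common block.

A *$\Pi$-set* is a subset of $G$ that respects every equation of $\mathcal E_\Pi$. We denote by $F_\Pi$ the family of $\Pi$-sets contained in $V$. If $\Pi'$ refines $\Pi$, then $F_\Pi\subseteq F_{\Pi'}$. Every partition counts as a refinement of itself.

The empty set is a $\Pi$-set, and $\Pi$-sets are closed under union. So each $P\subseteq G$ contains a largest $\Pi$-set, $\mathrm{core}_\Pi(P)$. It is found in polynomial time by Horn propagation: while the current set meets exactly one side of some equation, delete the members of that side.

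In particular, one can decide in polynomial time whether some member of $F_\Pi$ fails to respect a given equation $s=t$. This happens exactly when
$$\mathrm{core}_\Pi(V\setminus t)\text{ meets }s\quad\text{or}\quad \mathrm{core}_\Pi(V\setminus s)\text{ meets }t. \tag{1}$$

### 3.2 Schemes and Traces

A *row map* is a function $R:A\to 2^V$, in other words a $k\times v$ Boolean matrix. Its graph has vertex set $G$ and two kinds of edges:

- $g\to a$, when $g$ is a summand of an argument of the alien $a$;
- $a\to X$, when $X\in R(a)$.

We call $R$ *acyclic* if this graph is acyclic. Shrinking rows preserves acyclicity.

Take a new variable $z_Q$ for each $Q\subseteq V$. Let $R$ be acyclic and let $F\subseteq 2^V$. By induction along the graph, there is a unique substitution $\theta=\theta[R,F]$ on $V$ such that
$$X\theta=\{a\theta: X\in R(a)\}\cup\{z_Q: X\in Q\in F\}\qquad(X\in V). \tag{2}$$
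Consequently, for every $s\subseteq G$,
$$s\theta=\{a\theta:\ \{a\}\cup R(a)\text{ meets }s\}\cup\{z_Q:\ Q\in F,\ Q\text{ meets }s\}. \tag{3}$$
Note that $\pi_\theta(z_Q)=Q$ for $Q\in F$.

**Definition 1.** A *scheme* is a pair $S=(\Pi,R)$ of a partition and an acyclic row map, such that $R$ is constant on each block $C$ and $C\cup R(C)$ is a $\Pi$-set. The *profiles of $S$* are these sets $C\cup R(C)$ and the members of $F_\Pi$. We put $\theta_S=\theta[R,F_\Pi]$.

**Lemma 1.** *If $(\Pi,R)$ is a scheme and $F\subseteq F_\Pi$, then $\theta[R,F]$ unifies $\mathcal E_\Pi$. In particular, it unifies $\mathcal E$ and gives all aliens of a block the same value.*

**Definition 2.** The *trace* $\mathrm{tr}(\sigma)$ of a unifier $\sigma$ of $\mathcal E$ is the pair $(\Pi,R)$ in which $a$ and $b$ share a block if and only if $a\sigma=b\sigma$, and $R(a)=\{X\in V:a\sigma\in X\sigma\}$. A *trace* is the trace of some unifier.

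**Definition 3.** For schemes, $(\Pi',R')\sqsubseteq(\Pi,R)$ means that $\Pi'$ refines $\Pi$ and that, for each block $D\in\Pi$, there is $Q_D\in F_{\Pi'}$ with
$$R(D)=Q_D\cup\bigcup_{a\in D}R'(a). \tag{4}$$
We write $S\sqsubset T$ if $S\sqsubseteq T$ and $S\ne T$.

If any $Q_D$ satisfies (4), then $\mathrm{core}_{\Pi'}(R(D))$ does. So $\sqsubseteq$ is decidable in polynomial time.

**Lemma 2.**

1. *Every trace is a scheme.*
2. *For a scheme $S$ and a unifier $\sigma$, we have $\theta_S\le\sigma$ if and only if $S\sqsubseteq\mathrm{tr}(\sigma)$. In particular, $\theta_{\mathrm{tr}(\sigma)}\le\sigma$.*
3. *For every trace $T$, we have $\mathrm{tr}(\theta_T)=T$.*

For traces $S,T$ and a unifier $\sigma$, it follows that
$$S\sqsubseteq T\iff\theta_S\le\theta_T,\qquad\qquad \sigma\le\theta_T\implies \mathrm{tr}(\sigma)\sqsubseteq T. \tag{5}$$
The relation $\sqsubseteq$ is antisymmetric by its definition, so it partially orders the traces. A *minimal trace* is a minimal element of this order.

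**Lemma 3.** *A scheme $S$ is a trace if and only if, for any aliens $f(s_1,\dots,s_r)$ and $f(t_1,\dots,t_r)$ in different blocks, some profile of $S$ fails to respect some equation $s_i=t_i$. Hence traces can be recognized in polynomial time.*

**Example 1.** Consider $\langle X,Y\rangle=\langle X,Z\rangle$, with aliens $a=\mathsf s(X)$, $b=\mathsf s(Y)$ and $c=\mathsf s(Z)$. It has four traces.

| Partition | $R(a)$ | $R(b)=R(c)$ |
|---|---|---|
| $\{a\},\{b,c\}$ | $\emptyset$ | $\emptyset$ |
| $\{a\},\{b,c\}$ | $\{Y,Z\}$ | $\emptyset$ |
| $\{a\},\{b,c\}$ | $\emptyset$ | $\{X\}$ |
| $\{a,b,c\}$ | $\emptyset$ | $\emptyset$ |

Only the first is minimal. Its unifier is equivalent to $[Z/Y]$.

### 3.3 Redundant Traces

A scheme $S\sqsubset T$ does not by itself show that the trace $T$ is redundant. The scheme may separate aliens that $\theta_S$ identifies anyway. The following notion excludes the case in which nothing is gained.

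**Definition 4.** A *witness* for a trace $T=(\Pi,R)$ is a scheme $(\Pi',R')\sqsubseteq T$ that satisfies at least one of these conditions:

- **(a)** $F_{\Pi'}\ne F_\Pi$;
- **(b)** $R'(D)\ne R(D)$ for some block $D$ common to $\Pi$ and $\Pi'$.

**Lemma 4.** *Let $T=(\Pi,R)$ be a trace.*

1. *If $S$ is a witness for $T$, then $\mathrm{tr}(\theta_S)\sqsubset T$.*
2. *Every trace $S\sqsubset T$ is a witness for $T$.*
3. *Given a refinement $\Pi'$ of $\Pi$, one can decide in polynomial time whether $T$ has a witness with partition $\Pi'$.*

Thus $T$ is minimal exactly when it has no witness, and this can be tested by running through the refinements of $\Pi$. When $v$ is small compared with the number of aliens, there may be far more than $2^{vk}$ refinements. For that case we use a second test.

**Definition 5.** A *spread* of a trace $T=(\Pi,R)$ is a row map $M$ such that $\bigcup_{a\in D}M(a)=R(D)$ for every $D\in\Pi$. The *variants* of $M$ are the substitutions

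- $\theta[M,F_\Pi\cup\{Q\}]$, for $Q\subseteq V$, and
- $\theta[M^{D,Q},F_\Pi]$, for $D\in\Pi$ and $Q\subseteq R(D)$,

where $M^{D,Q}$ has value $Q$ on $D$ and agrees with $M$ elsewhere.

All these row maps are obtained by shrinking rows of $R$, so they are acyclic.

**Lemma 5.** *Let $T=(\Pi,R)$ be a trace.*

1. *For every spread $M$ of $T$, we have $\theta[M,F_\Pi]=\theta_T$.*
2. *$T$ is not minimal if and only if some variant $\sigma$ of some spread of $T$ is a unifier with $\mathrm{tr}(\sigma)\sqsubset T$.*

## 4 Unification Algorithm

If $v=0$, the problem is solved by comparing normal forms, and there is at most one trace. We therefore assume $v\ge1$.

The algorithm generates the traces one at a time, by the method of Lemma 6 below. It applies one of the two redundancy tests to each trace and stores no earlier answer.

```
minimal_aci(E):
   normalize E; compute V, A and m;
   for each trace T = (Π, R) of E do
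      if m < 2^(v-1) then
         redundant := some refinement of Π is the partition
                      of a witness for T
      else
         redundant := some variant σ of some spread of T
                      is a unifier with tr(σ) ⊏ T;
      if not redundant then output T
```

## 5 Results for the Unification Algorithm

### 5.1 Soundness, Completeness and Minimality

*Proof of Theorem 1, part 1.* By Lemmas 4 and 5, the algorithm outputs exactly the minimal traces. By Lemma 6(1), it outputs each of them once. For each such $T$, the substitution $\theta_T$ is a unifier (Lemma 1), and its trace is $T$ (Lemma 2).

Let $\sigma$ be any unifier. There are finitely many traces, so some minimal trace $T$ satisfies $T\sqsubseteq\mathrm{tr}(\sigma)$. Then $\theta_T\le\sigma$ by Lemma 2. Finally, by (5), distinct minimal traces give incomparable unifiers. ∎

### 5.2 Number of Unifiers and Running Time

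The row map does not determine a trace, since a partition must be chosen as well. The occur check pays for this choice. A non-ground alien cannot be a summand of a variable occurring in it, so at least one bit of its row is unused. The next lemma shows that these $m$ bits cover the choice of the partition, and also the total work of the redundancy tests.

**Lemma 6.**

1. *There are at most $2^{vk}$ traces. They can be listed without repetition in time $2^{vk}n^{O(1)}$ and polynomial space.*
2. *If $m<2^{v-1}$, there are at most $2^{vk}$ pairs $(T,\Pi')$ in which $T$ is a trace and $\Pi'$ refines its partition.*
3. *If $m\ge2^{v-1}$, there are at most $c\,2^{vk}$ pairs $(T,M)$ in which $T$ is a trace and $M$ is a spread of $T$. Here $c$ is an absolute constant.*

*Proof of Theorem 1, part 2.* The upper bound is Lemma 6(1), and $vk\le n^2/4$ because $v+k\le n$. For the lower bound, take distinct free constants $c_1,\dots,c_k$ and the equation
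$$X_1\cup\dots\cup X_v\cup c_1\cup\dots\cup c_k=c_1\cup\dots\cup c_k .$$
Its unifiers are the $2^{vk}$ substitutions that send each $X_i$ to a union of some of the $c_j$. They are ground, hence pairwise incomparable. ∎

*Proof of Theorem 1, part 3.* Lemma 6(1) bounds the cost of generating the traces.

Suppose $m<2^{v-1}$. A refinement is chosen by partitioning each block, so the refinements can be listed with polynomial delay and space. Each is tested in polynomial time by Lemma 4(3). By Lemma 6(2), the whole run makes at most $2^{vk}$ such tests.

Suppose $m\ge2^{v-1}$, so that $2^v\le2n$. A spread is chosen by selecting, for each $D\in\Pi$ and $X\in R(D)$, the nonempty set of aliens $a\in D$ with $X\in M(a)$. So the spreads can be listed with polynomial delay and space. Each has at most $(k+1)2^v=O(n^2)$ variants, and each variant is tested in polynomial time (see the start of Appendix A.3). By Lemma 6(3), the whole run examines at most $c\,2^{vk}$ spreads.

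To print $\theta_T$, write the equations (2) in a topological order, with the aliens left uninstantiated. This is a triangular substitution. For each $X$, it suffices to run through the sets $Q\subseteq V$ and test whether $X\in Q\in F_\Pi$. This takes time $2^vn^{O(1)}$ per unifier and polynomial space. ∎

## 6 Discussion

### 6.1 The Size of Unifiers

A compact representation is needed if each answer is to have polynomial size. Consider the system
$$X\cup Y_i\cup Z_i=Y_i\cup Z_i\qquad(i=1,\dots,r).$$
It has no aliens, so it has a single trace $T$. Let $\sigma$ be any most general unifier, say $\sigma\lambda=\theta_T$.

Let $Q$ consist of $X$ and exactly one of $Y_i,Z_i$ for each $i$. Then $z_Q\in X\theta_T$, so $z_Q\in e\lambda$ for some variable $e\in X\sigma$. The profile $\pi_\sigma(e)$ contains $X$, is contained in $Q$, and respects the equations. Hence it equals $Q$. So $X\sigma$ contains at least $2^r$ distinct variables, and sharing of subterms cannot make it small.

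### 6.2 One Variable per Union

The class $\mathsf{nested}(1)$ of Dovier et al. allows at most one set variable per set term. They solve it in the theory $(Ab)(C\ell)$ of element insertion, with the estimate $O(2^{n^2\log n})$ on the number of answers. For these set terms, read in $ACI1$, witnesses give a tight bound.

**Theorem 2.** *Suppose every union of $\mathcal E$ has at most one variable as a summand. Then the traces of a minimal complete set of $ACI1$ unifiers can be listed in time $2^{O(n\log n)}$ and polynomial space. The worst-case size of this set is $2^{\Theta(n\log n)}$.*

*Proof.* Fix a partition $\Pi$ and an order on each block. Keep the equations of $\mathcal E$ and the argument equations between consecutive aliens of a block. By transitivity, the sets that respect these equations are exactly the $\Pi$-sets.

Form a multigraph $H$ on $V\cup\{o\}$ with one edge per equation. The edge joins the variable summands of the two sides, with $o$ standing for a missing variable. For a block $C$, let $H_C$ be obtained by deleting the edges of those equations in which a member of $C$ is a summand of a side. Let $d_C$ be the number of deleted edges. The sides of $\mathcal E$ and the arguments of its aliens have at most $n$ summands in total, and each is used in at most two equations. Hence $\sum_Cd_C\le2n$.

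Let $(\Pi,R)$ be a minimal trace. As $C\cup R(C)$ is a $\Pi$-set, each edge of $H_C$ has both endpoints or neither in $R(C)$. So $R(C)$ is a union of components of $H_C$.

Suppose one of these components, $K$, is incident to no deleted edge. Then $K$ is a component of $H$ that avoids $o$, so $K\in F_\Pi$. Also $C\cup(R(C)\setminus K)$ is a $\Pi$-set: it meets neither side of an equation whose edge lies in $K$, and the other equations are unaffected. Replacing $R(C)$ by $R(C)\setminus K$ therefore gives a witness of kind (b), contrary to Lemma 4.

Thus $R(C)$ is a union of some of the at most $2d_C$ components incident to deleted edges. This leaves at most $\prod_C4^{d_C}\le16^n$ candidates for each of at most $n^n$ partitions. List them, keep the traces by Lemma 3, and apply Lemma 4(3) to the at most $n^n$ refinements of each. This proves the upper bounds.

For the lower bound, the equation $\langle X_1,\dots,X_r\rangle=\langle c_1,\dots,c_r\rangle$ with distinct constants has size $O(r)$. It has exactly $r!$ unifiers, all ground. ∎

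### 6.3 The Cost of Minimality

A single redundancy test may take exponential time, since Lemma 6 bounds only the total. The next result shows that a polynomial test is unlikely. Its proof adapts the 3SAT encoding of Dovier, Omodeo, Pontelli and Rossi (1996) by turning the two truth values into variables.

**Theorem 3.** *Given $\mathcal E$ and a trace $T$, deciding whether $\theta_T$ is maximally general is coNP-complete. Unless NP = coNP, no nondeterministic polynomial-time algorithm returns, over its successful branches, a minimal complete set for every input. This holds whether unifiers are written as terms, as terms with sharing, or as traces.*

*Proof.* By (5) and Lemma 2, $\theta_T$ is maximally general exactly when $T$ is minimal. Lemma 4 places this property in coNP.

Let $\varphi$ be a formula in 3CNF. Take variables $U_0$ and $U_1$, and a variable $Y_\ell$ for each literal $\ell$. For each propositional letter $p$ and each clause $\ell_1\vee\ell_2\vee\ell_3$, write
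$$\langle Y_p,Y_{\neg p}\rangle=\langle U_0,U_1\rangle,\qquad \langle Y_{\ell_1},Y_{\ell_2},Y_{\ell_3},U_0\rangle=\langle U_0,U_1\rangle .$$
Let $T$ be the trace with one block and an empty row. Here $F_\Pi=\{\emptyset,V\}$, so $\theta_T$ maps every variable to $z_V$. The unifiers with $U_0\sigma=U_1\sigma$ are exactly the instances of $\theta_T$.

A unifier with $U_0\sigma\ne U_1\sigma$ gives a model of $\varphi$: make $\ell$ true when $Y_\ell\sigma=U_1\sigma$. Conversely, a model gives the unifier that maps $Y_\ell$ to $U_1$ for true literals and to $U_0$ for false ones. This unifier is strictly more general than $\theta_T$. Hence $\theta_T$ is maximally general if and only if $\varphi$ is unsatisfiable.

It also follows that a minimal complete set contains a unifier with $U_0\sigma=U_1\sigma$ if and only if $\varphi$ is unsatisfiable. This equality can be checked in polynomial time in each of the three representations. An algorithm as in the statement would therefore put unsatisfiability in NP. ∎

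## 7 Related Work

**Matrices and combination.** Sections 3.1 and 3.2 build on known ideas. Using one new variable for each Boolean solution goes back to the matrices of Baader and Büttner (1988). Horn propagation is from Kapur and Narendran (1992a). Guessing identifications under an acyclicity condition is central to Baader and Schulz (1996), and the rows are close to the Term Propagation matrices of Dovier et al. (2006). Our additions are the tests for instances and redundancy, and the counts of Lemma 6.

**Nondeterministic polynomial algorithms.** Dantsin and Voronkov (1999) obtain polynomial-time branches for list-like sets, bags and trees. Baader, Borgwardt and Morawska (2012) show that computing only the minimal unifiers is hard in the description logic $\mathcal{EL}$. Theorem 3 is in the same spirit as their result, for a different theory and order.

**Other theories and preorders.** For $AC$, minimal complete sets can have doubly exponential size (Kapur and Narendran 1992b). Comparing unifiers only on the variables of the problem is essential here. If they are compared on all variables, even elementary $ACI1$ unification is infinitary (Baader and Fernández Gil 2025).

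## 8 Conclusions

We have shown that the largest minimal complete set of general $ACI1$ unifiers, for $v$ variables and $k$ aliens, has exactly $2^{vk}$ members. A minimal complete set can be listed, as traces, within a polynomial factor of this bound and in polynomial space. The optimality is in the worst case. We do not know whether the minimal traces can always be listed with a delay of $2^{O(n\log n)}$ between consecutive answers.

## Appendix A Proofs

### A.1 Schemes and Traces

**Proof of Lemma 1.** Let $\theta=\theta[R,F]$. We prove $s\theta=t\theta$ for every equation $s=t$ of $\mathcal E_\Pi$, by induction on $\max(h(s\theta),h(t\theta))$. By symmetry, it suffices to show that each $e\in s\theta$ belongs to $t\theta$. Formula (3) gives two cases.

- $e=z_Q$, where $Q\in F$ meets $s$. Since $Q$ is a $\Pi$-set, it meets $t$. So $e\in t\theta$.
- $e=a\theta$, where $\{a\}\cup R(a)$ meets $s$. Let $C$ be the block of $a$. The $\Pi$-set $C\cup R(C)$ meets $s$, hence also $t$. By (3), $b\theta\in t\theta$ for some $b\in C$. The equations between the arguments of $a$ and $b$ belong to $\mathcal E_\Pi$. They have smaller measure, because $h(a\theta)\le h(s\theta)$ and $h(b\theta)\le h(t\theta)$. By induction $a\theta=b\theta$, so $e\in t\theta$. ∎

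**Proof of Lemma 2.** Let $\sigma$ be a unifier, and let $T=\mathrm{tr}(\sigma)=(\Pi,R)$.

*Part 1.* Equal atoms have equal heads and equal arguments. So $\Pi$ is a partition in our sense, and $\sigma$ unifies $\mathcal E_\Pi$. The map $R$ is constant on blocks. For $a\in C$ we have $C\cup R(C)=\pi_\sigma(a\sigma)$, which is therefore a $\Pi$-set.

Along an edge $g\to a$ we have $h(g\sigma)<h(a\sigma)$. Along an edge $a\to X$ we have $h(a\sigma)\le h(X\sigma)$. Every cycle would contain an edge of the first kind, so $R$ is acyclic.

*Part 2.* Let $S=(\Pi',R')$, and suppose first that $\theta_S\lambda=\sigma$ on $V$, hence on $G$. By Lemma 1, $\Pi'$ refines $\Pi$. Let $D\in\Pi$ have value $e$ under $\sigma$. Apply $\lambda$ to (2). We find that $e\in X\sigma$ if and only if one of the following holds:

- $X\in R'(a)$ for some $a\in D$;
- $X\in Q$ for some $Q\in F_{\Pi'}$ with $e\in z_Q\lambda$.

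Let $Q_D$ be the union of all $Q\in F_{\Pi'}$ with $e\in z_Q\lambda$. Then $Q_D\in F_{\Pi'}$, and (4) holds.

Conversely, suppose $S\sqsubseteq T$. We assign a set $Q_e\in F_{\Pi'}$ to every atom $e$. If $e$ is the value of a block $D\in\Pi$ under $\sigma$, let $Q_e=Q_D$. Otherwise let $Q_e=\pi_\sigma(e)$. In the second case $Q_e$ is a $\Pi$-set containing no alien, so it lies in $F_\Pi\subseteq F_{\Pi'}$.

For nonempty $Q\in F_{\Pi'}$, put $z_Q\lambda=\{e:Q_e=Q\}$. This set is finite, since its members are summands of $X\sigma$ for any $X\in Q$. By (4) and the choice of the sets $Q_e$,
$$X\sigma=\{a\sigma:X\in R'(a)\}\cup\bigcup_{X\in Q\in F_{\Pi'}}z_Q\lambda\qquad(X\in V).$$
By (2), the substitution $\theta_S\lambda$ satisfies the same equations. Induction along the graph of $R'$ gives $g\sigma=g\theta_S\lambda$ for all $g\in G$.

Taking every $Q_D$ empty shows $T\sqsubseteq T$, so $\theta_T\le\sigma$.

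*Part 3.* Relations of the forms $a\theta_T=b\theta_T$ and $a\theta_T\in X\theta_T$ are preserved by instantiation. Since $\theta_T\le\sigma$, those that hold are recorded in $T$. Conversely, all relations recorded in $T$ hold under $\theta_T$, by Lemma 1 and (2). ∎

**Proof of Lemma 3.** Let $S=(\Pi,R)$ and $\theta=\theta_S$.

Suppose $S$ is a trace, so that $S=\mathrm{tr}(\theta)$. Two aliens as in the statement have different values, so $s_i\theta\ne t_i\theta$ for some $i$. Take an atom $e$ that belongs to exactly one of these two terms. Its profile fails to respect $s_i=t_i$. By (3), $e$ is a variable $z_Q$ with $Q\in F_\Pi$, or the value of a block $C$. Its profile is then $Q$ or $C\cup R(C)$, which is a profile of $S$.

Conversely, assume the condition. Suppose that two aliens $a=f(s_1,\dots,s_r)$ and $b=f(t_1,\dots,t_r)$ in different blocks have the same value. Choose them with $h(a\theta)$ least. Up to symmetry, some profile $P$ of $S$ meets some $s_i$ and not $t_i$.

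- If $P\in F_\Pi$, then $z_P$ belongs to $s_i\theta$ and not to $t_i\theta$.
- If $P=C\cup R(C)$, the value $e$ of $C$ belongs to $s_i\theta$, so $h(e)<h(a\theta)$. By the choice of $a$, no other block has value $e$. Then (3) gives $e\notin t_i\theta$.

Both cases contradict $a\theta=b\theta$. So distinct blocks have distinct values. Lemma 1 and (2) now give $\mathrm{tr}(\theta)=S$.

Definition 1 can be checked directly in polynomial time. The condition of the lemma is checked directly for the profiles $C\cup R(C)$, and by (1) for the members of $F_\Pi$. ∎

### A.2 Redundancy Tests

**Proof of Lemma 4.** Write $S=(\Pi',R')$.

*Part 1.* By Lemma 2, $\theta_S\le\theta_T$, so $\mathrm{tr}(\theta_S)\sqsubseteq T$ by (5). It remains to show that these two traces differ.

In case (a), take $Q\in F_{\Pi'}\setminus F_\Pi$. The profile of $z_Q$ under $\theta_S$ is $Q$, which is not a $\Pi$-set. So $\theta_S$ does not unify $\mathcal E_\Pi$, and its trace is not $T$.

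In case (b), no alien outside $D$ has the same value as $D$ under $\theta_S$, since it would then also have the same value under $\theta_T$. By (2), the row of $D$ in $\mathrm{tr}(\theta_S)$ is $R'(D)$, which differs from $R(D)$.

*Part 2.* Let $S\sqsubseteq T$ be a trace for which (a) and (b) both fail. We show that $\Pi'=\Pi$. The failure of (b) then gives $S=T$.

Suppose some aliens $a,b$ share a block of $\Pi$ but not of $\Pi'$. Choose them with $h(a\theta_T)$ least. By Lemma 3, a profile $P$ of $S$ fails to respect an equation $s_i=t_i$ between their arguments. That equation belongs to $\mathcal E_\Pi$, so $P$ is not a $\Pi$-set. As $F_{\Pi'}=F_\Pi$, we must have $P=C\cup R'(C)$ for some $C\in\Pi'$.

Let $D$ be the block of $\Pi$ containing $C$. The set $D\cup R(D)$ contains $P$, so it meets $s_i$ or $t_i$. By (3), the value of $D$ under $\theta_T$ is a summand of $s_i\theta_T=t_i\theta_T$. Its height is therefore less than $h(a\theta_T)$. By the choice of $a$, the block $D$ is not split in $\Pi'$, so $D=C$. Since (b) fails, $P=D\cup R(D)$. This is a $\Pi$-set, a contradiction.

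*Part 3.* For $C\in\Pi'$, write $R(C)$ for the common row in $T$ of the members of $C$. Suppose we are given bounds $B(C)\subseteq R(C)$. We first decide whether there is a scheme $(\Pi',R')\sqsubseteq T$ with $R'(C)\subseteq B(C)$ for all $C$. Compute
$$P_C=\mathrm{core}_{\Pi'}(C\cup B(C)),\qquad \widehat R(C)=P_C\cap V .$$
If such an $R'$ exists, then $C\cup R'(C)\subseteq P_C$. Hence $P_C=C\cup\widehat R(C)$ and $R'(C)\subseteq\widehat R(C)\subseteq R(C)$. So $(\Pi',\widehat R)$ is a scheme, and it satisfies (4) with the same sets $Q_D$. It therefore suffices to test the single candidate $\widehat R$, which takes polynomial time.

Every scheme $(\Pi',R')\sqsubseteq T$ obeys the bounds $B(C)=R(C)$. For a witness of kind (a), run the test with these bounds. Then use (1) to check whether a member of $F_{\Pi'}$ fails to respect an equation of $\mathcal E_\Pi$.

For a witness of kind (b), try each common block $D$ and each $X\in R(D)$. Run the test with $B(D)=R(D)\setminus\{X\}$, and with $B(C)=R(C)$ for the other blocks. ∎

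**Proof of Lemma 5.**

*Part 1.* Under $\theta_T$, the aliens of a block have a common value. Hence, for each $X$,
$$\{a\theta_T:X\in M(a)\}=\{a\theta_T:X\in R(a)\}.$$
So $\theta_T$ satisfies the equations (2) that define $\theta[M,F_\Pi]$.

*Part 2.* The condition clearly implies that $T$ is not minimal. Conversely, let $(\Pi',R')$ be a witness for $T$, which exists by Lemma 4(2). Take sets $Q_D$ as in (4), and put $M(a)=R'(a)\cup Q_D$ for $a\in D\in\Pi$. Then $M$ is a spread of $T$. It is constant on the blocks of $\Pi'$, and $\Pi'$-sets are closed under union. So $(\Pi',M)$ is a scheme.

Suppose there is $Q\in F_{\Pi'}\setminus F_\Pi$. The variant $\sigma=\theta[M,F_\Pi\cup\{Q\}]$ is a unifier by Lemma 1. Replacing $z_Q$ by $\emptyset$ turns it into $\theta[M,F_\Pi]=\theta_T$. So $\mathrm{tr}(\sigma)\sqsubseteq T$ by (5). The profile $\pi_\sigma(z_Q)=Q$ is not a $\Pi$-set, so $\mathrm{tr}(\sigma)\ne T$.

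Otherwise $F_{\Pi'}=F_\Pi$, and (b) holds for some common block $D$. Put $Q=R'(D)$. Then $S=(\Pi',M^{D,Q})$ is a scheme. It satisfies (4) with the same sets as before, and it satisfies (b). So it is a witness. The unifier $\theta_S=\theta[M^{D,Q},F_\Pi]$ is a variant of $M$, and $\mathrm{tr}(\theta_S)\sqsubset T$ by Lemma 4(1). ∎

### A.3 Counting and Listing Traces

The substitution $\theta[R,F]$ can be evaluated in time polynomial in $n$ and $|F|$. Process $G$ in a topological order, give each distinct atom a number, and represent terms as sets of numbers. The values of two aliens receive the same number exactly when their heads and argument sets agree. This decides whether $\theta[R,F]$ is a unifier and, if it is, yields its trace.

**Proof of Lemma 6.** We begin with two observations.

*Unused bits.* For each non-ground alien $a$, fix a variable $X_a$ occurring in it. The graph of any row map has a path from $X_a$ to $a$. So every acyclic row map satisfies $X_a\notin R(a)$. Call a row, or a row map, *admissible* if it obeys these restrictions. A non-ground alien has $2^{v-1}$ admissible rows, and there are $2^{vk-m}$ admissible row maps.

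*Identification with ground aliens.* Distinct ground aliens lie in distinct blocks of every trace. Let $\mathrm{tr}(\sigma)=(\Pi,R)$, and suppose a non-ground alien $a$ shares a block with a ground alien $g$. Then $a\sigma=g$. If $X$ occurs in $a$, every summand of $X\sigma$ occurs inside $a\sigma=g$, and so is itself a ground alien. Hence
$$X\sigma=\{g'\in A:\ g'\text{ is ground and }X\in R(g')\}.$$
Thus, once it is known that such a $g$ exists, it can be computed in polynomial time from the rows of the ground aliens.

*Part 1, case $m\ge2^v$.* A trace $T=(\Pi,R)$ is determined by the pair $(R,F_\Pi)$, since $T=\mathrm{tr}(\theta[R,F_\Pi])$. The number of pairs $(R,F)$ with $R$ admissible and $F\subseteq2^V$ is
$$2^{vk-m}\cdot2^{2^v}\le2^{vk}.$$
To list the traces, run through these pairs. Keep a pair if $R$ is acyclic and $\theta[R,F]$ is a unifier whose trace has the form $(\Pi,R)$ with $F_\Pi=F$. Each trace is obtained exactly once. Each check takes polynomial time, because $2^v\le n$.

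*Part 1, case $m<2^v$.* Let $a_1,\dots,a_m$ be the non-ground aliens. Encode a trace by the rows of its $k-m$ ground aliens and, for each $a_i$, by the first item of the following list that applies:

1. a mark, if the block of $a_i$ contains a ground alien;
2. the least $j<i$ such that $a_j$ is in the block of $a_i$;
3. the row $R(a_i)$.

By the second observation, the code determines the trace and can be decoded in polynomial time. There are $1+(i-1)+2^{v-1}$ possible entries for $a_i$. By the inequality of arithmetic and geometric means, and since $m+1\le2^v$, the number of codes is
$$2^{v(k-m)}\prod_{i=1}^m\bigl(2^{v-1}+i\bigr)\ \le\ 2^{v(k-m)}\Bigl(2^{v-1}+\frac{m+1}2\Bigr)^m\ \le\ 2^{vk}.$$
To list the traces, run through the codes and try to decode each one. Keep the result if it is a trace (Lemma 3) whose code is the current one.

*Part 2.* Let $T=(\Pi,R)$. Encode the pair $(T,\Pi')$ by the rows of the ground aliens and, for each $a_i$, by the first item of the following list that applies, together with its item number:

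1. a mark, if the $\Pi'$-block of $a_i$ contains a ground alien;
2. the least $j<i$ such that $a_j$ is in the $\Pi'$-block of $a_i$;
3. a mark, if the $\Pi$-block of $a_i$ contains a ground alien;
4. the least $j<i$ such that $a_j$ is in the $\Pi$-block of $a_i$;
5. the row $R(a_i)$.

The pair is recovered by starting with the ground aliens in separate blocks and inserting $a_1,\dots,a_m$ in order. In items 1 and 3, the second observation identifies the ground alien. In items 1 and 2, $a_i$ joins the indicated alien in both partitions. In items 3 and 4, it joins that alien in $\Pi$ and opens a new block of $\Pi'$. In item 5, it opens a new block in both, with the given row.

There are $2^{v-1}+2i$ possible entries for $a_i$. Since $m+1\le2^{v-1}$, the number of codes is
$$2^{v(k-m)}\prod_{i=1}^m\bigl(2^{v-1}+2i\bigr)\ \le\ 2^{v(k-m)}\bigl(2^{v-1}+m+1\bigr)^m\ \le\ 2^{vk}.$$

*Part 3.* We use the following theorem of Alekseev (1989). If $\alpha(v)$ is the number of intersection-closed families of subsets of a $v$-element set, then
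$$\log_2\alpha(v)\sim\binom{v}{\lfloor v/2\rfloor}\qquad(v\to\infty).$$
By complementation, $\alpha(v)$ also counts the union-closed families. The binomial coefficient is $o(2^v)$. So there is a constant $c$ with $\alpha(v)\le c\,2^{2^{v-1}}$ for all $v\ge1$.

Let $M$ be a spread of $T=(\Pi,R)$. By Lemmas 5(1) and 2(3), $T=\mathrm{tr}(\theta[M,F_\Pi])$. Hence the map $(T,M)\mapsto(F_\Pi,M)$ is injective. The family $F_\Pi$ is union-closed, and $M$ is acyclic, hence admissible. Since $m\ge2^{v-1}$, the number of pairs $(T,M)$ is at most
$$\alpha(v)\,2^{vk-m}\ \le\ c\,2^{2^{v-1}-m}\,2^{vk}\ \le\ c\,2^{vk}.\qquad∎$$
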